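# Certain Answers as RDF Graphs: Doubly Exponential Lower Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The certain answer to a query over an RDF$^i$ database is the intersection of the possible answers, and this discards facts that blank nodes could express. We study the strongest RDF graph entailed by all possible answers. For a fixed conjunctive query with one inequality, its worst-case size is $2^{2^{\Theta(N\log N)}}$ on databases of size $N$. For the same query, deciding whether the intersection is equivalent to this graph is N2EXPTIME-complete. For unconditional databases with conjunctive constraints and positive queries, we show that every choice of constraints and filters gives either polynomial or doubly exponential worst-case size.

## 1. INTRODUCTION

A query over an incomplete database has many possible answers, and a system must summarize them. It can return another incomplete database, as in the representation systems of [9], or an ordinary database containing what is certain.

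[14] develops both options for RDF. Its data model, RDF$^i$, has unknown literals, conditions on triples, and a global constraint. For two monotone fragments of SPARQL, [14] represents the possible answers by an RDF$^i$ database. It defines the certain answer as their intersection, which has polynomial size for a fixed query and is in coNP to check for equality and temporal constraints. [15] is the journal version.

RDF can say more than an intersection does. If every possible answer attributes a hotspot to one of two fires, a blank node can record that the hotspot belongs to some fire. The natural improvement of [14] is therefore to return the strongest RDF graph entailed by all possible answers. We call it the *full certain answer*.

[11] proposes the corresponding notion for relational databases under the name of certain answers as objects. [2] and [1] study its size. They give a doubly exponential upper bound and exponential lower bounds, surveyed in [5]. To our knowledge this gap has remained open.

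### 1.1 Contributions

We determine what this improvement of [14] costs. The query is fixed in all our results.

First, we close the gap. With $k\le N$ unknown literals and data of size $O(N)$, every full certain answer may need $N^{N^k}$ triples. This happens for a conjunctive query with one inequality, on databases with no constraints in which every unknown occurs once. For equality and temporal constraints the bound is optimal up to a constant factor in $N$. With polygon constraints the corresponding bound is $2^{2^{\Theta(kN)}}$, so a single unknown polygon already causes doubly exponential growth.

Second, we show that one cannot cheaply recognize the cases in which the certain answer of [14] loses nothing. For the same conjunctive query, on databases that may contain blank nodes, the problem is N2EXPTIME-complete. With one unknown literal it is NEXPTIME-complete. The intersection itself is computable in polynomial time on the hard instances.

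Finally, we prove a dichotomy for databases with unconditional triples and a conjunctive global constraint, queried with AND, UNION, and conjunctive FILTERs. If the permitted constraints and filters have a disjunction property, full certain answers have polynomial size. Otherwise some query has doubly exponential answers that are N2EXPTIME-hard to recognize.

Section 2 fixes the framework, and Section 3 introduces the queries used in the lower bounds. Sections 4, 5, and 6 present the three results. Sections 7 and 8 cover related work and open questions. The proofs are in the Appendix.

## 2. FULL CERTAIN ANSWERS

We recall what we need from [14]. A constraint language $\mathcal L$ has an equality predicate EQ and a set $C$ of constants, which serve as literals. We identify constants with their values. Four languages are considered by name.

- ECL has equalities and inequalities over an infinite domain.
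- diPCL and dePCL compare $x$ or $x-y$ with a constant, over the integers and the rationals respectively.
- PCL has the RCC-8 relations. Its constants are rational convex polygons.

A *database* is a pair $D=(G,\phi)$. Here $G$ is a finite set of triples, each with a condition that is a conjunction of constraints, and $\phi$ is a Boolean combination of constraints. Unknown values, called *e-literals*, may occur as objects of triples and in constraints. The *size* of $D$ is its number of occurrences of terms. We call $D$ a *Codd database* if $\phi$ and all conditions are *true* and every e-literal occurs once.

A *valuation* $v$ maps e-literals to $C$. It is *admissible* if it satisfies $\phi$, and we assume that some valuation is admissible. The RDF graph $v(G)$ consists of the instantiated triples whose conditions hold. The possible graphs of $D$ are the supersets of the graphs $v(G)$ with $v$ admissible.

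A *query* is a CONSTRUCT query without blank nodes in its template and without e-literals. Its pattern either uses only AND, UNION, and FILTER, or is well-designed. Filters are conjunctions of constraints. Such queries are monotone [14, Proposition 6.5], so it suffices to consider the *possible answers*

$$\mathrm{Ans}(v)=[\![q]\!]_{v(G)},\qquad v\text{ admissible}.$$

The certain answer of [14] is $\mathrm{Cert}(q,D)=\bigcap_v\mathrm{Ans}(v)$.

For RDF graphs, $H\to K$ means that some map on terms fixes all IRIs and literals and sends every triple of $H$ to a triple of $K$. This holds exactly when $K$ simply entails $H$ [8].

**DEFINITION 2.1.** *An RDF graph $H$ is* certain *if $H\to\mathrm{Ans}(v)$ for every admissible $v$. A* full certain answer *is a certain graph $K$ such that $H\to K$ for every certain $H$.*

Full certain answers are unique up to mutual entailment. The graph $\mathrm{Cert}(q,D)$ is always certain, but it need not be full.

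**EXAMPLE 2.2.** *Suppose that there are two possible answers,*

$$\{(\mathrm{hotspot},\mathrm{belongsTo},\mathrm{fire}_i),\ (\mathrm{fire}_i,\mathrm{type},\mathrm{Fire})\},\qquad i=1,2.$$

*Their intersection is empty. Replacing $\mathrm{fire}_i$ by a blank node gives a full certain answer.*

We use the standard *product* of graphs $W_1,\dots,W_r$. For each choice of triples $(s_i,p,o_i)\in W_i$ with a common predicate, it contains

$$(\langle s_1,\dots,s_r\rangle,\ p,\ \langle o_1,\dots,o_r\rangle).$$

A tuple $\langle c,\dots,c\rangle$ with $c$ an IRI or literal stands for $c$. Every other tuple is a fresh blank node. The product maps to each factor, and every graph that maps to all factors maps to the product.

## 3. PROGRAMMING ANSWERS WITH A FIXED QUERY

Let $\theta_1,\dots,\theta_r$ be constraints in variables $x_1,\dots,x_a,y$, and let $\theta_0$ be *true*. A *program* consists of three kinds of records.

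- A *register* $u$ holds $a$ constants or e-literals.
- An *entry* $(g,p,c)$ has a group $g$, a predicate $p$, and a constant $c$.
- A *rule* $(s,o,g,u,j)$ has two nodes, a group, a register, and a kind $j\in\{0,\dots,r\}$.

Under a valuation $v$, the program outputs $(s,p,o)$ whenever it has a rule $(s,o,g,u,j)$ and an entry $(g,p,c)$ such that $\theta_j(v(u),c)$ holds.

Give each record its own IRI and store its fields as unconditional triples. The output is then the answer to the query with template $\{(?s,?p,?o)\}$ whose pattern is the UNION, over $j$, of

```
( (?r, kind_j, ?g) AND (?r, from, ?s) AND (?r, to, ?o) AND (?r, reg, ?u)
  AND (?u, val_1, ?x1) AND ... AND (?u, val_a, ?xa)
  AND (?e, group, ?g) AND (?e, label, ?p) AND (?e, lit, ?y) ) FILTER θ_j
```

The query depends only on $\theta_1,\dots,\theta_r$, and the database has size linear in the number of records. A triple can be made conditional on a disjunction by using one rule per disjunct.

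For ECL we take $a=r=1$ and let $\theta_1$ be $x_1\ne y$. Kind 0 is then unnecessary, because a register can hold a constant that occurs in no entry. We write $q_{\ne}$ for the resulting query, which has eight triple patterns and one inequality. On Codd databases, $\mathrm{Cert}(q_{\ne},D)$ is computable in polynomial time [7].

A *test* is a constraint or a disjunction of constraints on the e-literals. Write $[m]=\{1,\dots,m\}$.

**DEFINITION 3.1.** *A $(k,m)$-selector is a family of tests indexed by $[k]\times[m]$ with two properties.*

1. *For each $i$, every admissible valuation falsifies at most one test $(i,c)$.*
2. *For each $\mathbf a\in[m]^k$, some admissible valuation $v_{\mathbf a}$ falsifies exactly the tests $(i,a_i)$, $i\in[k]$.*

**EXAMPLE 3.2.** *Take e-literals $z_1,\dots,z_k$ and distinct constants $c_1,\dots,c_m$. The tests $z_i\ne c_j$ form a $(k,m)$-selector. In diPCL and dePCL they are written as $z_i-c_j<0\ \vee\ c_j-z_i<0$.*

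**EXAMPLE 3.3.** *Let $p_j=(j,j^2)$. For $j\ge1$, let $K_j$ be the triangle with vertices $p_j$, $p_j+(1,0)$, and $p_j-(0,1)$. The function $y-2jx+j^2$ is at most $0$ on $K_j$ and at least $1$ at every $p_i$ with $i\ne j$. Hence, for $J\subseteq[n]$, the polygon*

$$\mathrm{conv}\{p_i: i\in J\cup\{-2,-1,0\}\}$$

*is disconnected from $K_j$, $j\in[n]$, exactly when $j\notin J$. For a single e-literal $z$, the tests $z\ \mathrm{DC}\ K_j$ and their negations thus form an $(n,2)$-selector. Each negation is a disjunction of the other RCC-8 relations.*

In both examples each e-literal is stored once, in its own register, and the constants are stored in entries. Programs using these tests therefore give Codd databases.

## 4. THE SIZE OF FULL CERTAIN ANSWERS

We begin with upper bounds. They use the product of finitely many representative answers, as in [2, 1].

**PROPOSITION 4.1.** *Fix $\mathcal L$ and a query $q$. Every database of size $N\ge2$ has a full certain answer with at most $2^{2^{N^{O(1)}}}$ triples. For databases with $k\ge1$ e-literals, and a constant $c$ depending on $q$, the bound improves to*

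- *$N^{(cN)^k}$ for ECL, diPCL, and dePCL;*
- *$2^{2^{ckN}}$ for PCL.*

The next theorem shows that both refined bounds are attained.

**THEOREM 4.2.** *For each of the four languages there is a query, which is $q_{\ne}$ for ECL, with the following property. For all $N\ge2$ and $1\le k\le N$, there is a Codd database of size $O(N)$, with $k$ e-literals and no blank nodes, over which every full certain answer has at least*

- *$N^{N^k}$ triples for ECL, diPCL, and dePCL;*
- *$2^{2^{kN}}$ triples for PCL.*

The worst-case size is therefore $2^{2^{\Theta(N\log N)}}$ for equality and temporal constraints, and $2^{2^{\Theta(N^2)}}$ for PCL. For these queries the algebra of [14] returns a conditional answer of polynomial size. Thus conditions can save two exponentials over blank nodes, even if one only has to preserve the entailed RDF graphs.

The possible answers in the proof contain only IRIs, and the proof uses only the two homomorphism properties of Definition 2.1. Reading triples as a ternary relation gives the relational statement.

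**COROLLARY 4.3.** *For a fixed conjunctive query with one inequality, there are Codd tables of size $N$ for which every greatest lower bound of the possible answers in the homomorphism order has $2^{2^{\Omega(N\log N)}}$ tuples. The input may be interpreted under either the open or the closed world assumption.*

## 5. RECOGNIZING FULL CERTAIN ANSWERS

One might still hope to compute a full certain answer when a small one exists, or to detect when the intersection suffices.

**DEFINITION 5.1.** *The problem $\mathrm{FULL}(q)$ asks, given $D$ and an RDF graph $K$, whether $K$ is a full certain answer to $q$ over $D$. The problem $\mathrm{LOSSLESS}(q)$ asks, given $D$, whether $\mathrm{Cert}(q,D)$ is one.*

**THEOREM 5.2.**

*a) For ECL, diPCL, and dePCL, and every query $q$, both problems are in N2EXPTIME. They are in NEXPTIME if the number of e-literals is bounded by a constant.*

*b) For each of these languages there is a query, which is $q_{\ne}$ for ECL, for which both problems are N2EXPTIME-hard on Codd databases, and NEXPTIME-hard on Codd databases with one e-literal.*

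*c) For PCL there is a query for which both problems are N2EXPTIME-hard on Codd databases with one e-literal.*

*The hard databases contain blank nodes. Each lower bound for $\mathrm{FULL}(q)$ holds with a fixed graph $K$.*

The following consequence needs no complexity-theoretic assumption.

**COROLLARY 5.3.** *No algorithm computes a full certain answer to $q_{\ne}$ over Codd databases in time $2^{(n+s)^{O(1)}}$, where $n$ is the input length and $s$ is the number of triples in a smallest full certain answer.*

## 6. A DICHOTOMY FOR CONSTRAINTS AND FILTERS

We now ask which restrictions avoid these costs. Let $\Gamma$ and $\Delta$ be sets of constraints of any language $\mathcal L$, both closed under renaming variables.

A *$\Gamma$-database* has only unconditional triples, and its global constraint is a satisfiable conjunction of members of $\Gamma$. A *$\Delta$-query* uses AND, UNION, and filters that are conjunctions of members of $\Delta$. A *$\Delta$-atom* is obtained from a member of $\Delta$, or from $x\ \mathrm{EQ}\ y$, by replacing its variables with e-literals or constants.

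**DEFINITION 6.1.** *The pair $(\Gamma,\Delta)$ is* convex *if, whenever a satisfiable conjunction of members of $\Gamma$ entails a finite disjunction of $\Delta$-atoms, it entails one of those atoms. Entailment is over valuations into $C$.*

**THEOREM 6.2.**

*a) If $(\Gamma,\Delta)$ is convex, every $\Delta$-query has full certain answers of polynomial size over $\Gamma$-databases.*

*b) Otherwise there is a $\Delta$-query $q$ whose full certain answers need at least $2^{2^n}$ triples on some $\Gamma$-databases of size $O(n)$, for every $n\ge2$. Moreover, $\mathrm{FULL}(q)$ and $\mathrm{LOSSLESS}(q)$ are N2EXPTIME-hard on $\Gamma$-databases.*

**EXAMPLE 6.3.** *Let $\Delta=\emptyset$. Difference constraints over the rationals give a convex pair, since a convex set covered by finitely many hyperplanes lies in one of them. Over the integers, $-1<z\wedge z<2$ entails $z=0\vee z=1$. So for queries without filters, conjunctive information about dense time gives polynomial answers, whereas the same kind of information about discrete time can give doubly exponential ones.*

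## 7. RELATED WORK

The notion of a certain answer as a greatest lower bound is not ours [11], nor is its construction as a product [2, 1]. Proposition 4.1 adapts that construction to constraints. [6] studies the analogous least general generalizations of explicitly given RDF graphs.

[16] proves that deciding whether a product of explicitly given structures maps to another structure is NEXPTIME-complete. [4] gives a direct proof by tiling. We borrow from [4] the ideas of storing one counter bit in each factor, splitting the successor relation by carry position, and absorbing irrelevant tuples in extra target nodes. In [4] each carry position has its own relation symbol. Here there can be exponentially many factors, all produced from one database by one query. We therefore name a carry position by a word, which each factor compares with its own address.

Convexity is the disjunction property familiar from [13]. [12] uses a similar property to obtain coNP-hardness for querying under ontologies. Theorem 6.2 applies it to the size and recognition of answers.

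## 8. FUTURE WORK

Three questions remain. 1) Theorem 6.2 classifies languages, and we do not have a classification of individual queries. 2) We have not determined the exact complexity of the two recognition problems for PCL. 3) Our lower bounds use large certain graphs, so it would be useful to know the best summaries when only small graph patterns must be preserved.

# APPENDIX

Sections A, B, and C contain the proofs for Sections 4, 5, and 6 respectively.

## A. PROOFS FOR SECTION 4

### A.1 Proof of Proposition 4.1

Fix an admissible valuation $v_0$. Let $C_0$ consist of the constants of $D$ and $q$, together with the values under $v_0$ of the e-literals of $D$. Let $Z$ consist of $C_0$ and these e-literals. The *relevant constraints* are those occurring in $D$, the instances over $Z$ of the constraints in $q$, and the equalities over $Z$. Two admissible valuations are *similar* if they agree on all relevant constraints.

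If $v$ and $v'$ are similar, the map $v(z)\mapsto v'(z)$, $z\in Z$, is a well-defined bijection fixing $C_0$. Extend it by the identity on terms outside $C$. It maps $v(G)$ onto $v'(G)$ and preserves the truth values of filters. Hence it maps $\mathrm{Ans}(v)$ onto $\mathrm{Ans}(v')$.

Choose one valuation from each similarity class, including $v_0$, and let $K$ be the product of their answers. Every certain graph maps to $K$. Also $K\to\mathrm{Ans}(v_0)$, so all constants from $C$ in $K$ belong to $C_0$. Composing a projection with one of the bijections above therefore gives $K\to\mathrm{Ans}(v')$ for any admissible $v'$. Thus $K$ is a full certain answer.

Each answer has $N^{O(1)}$ triples. If there are $\tau$ classes, then $|K|\le N^{O(\tau)}$. There are $N^{O(1)}$ relevant constraints, which gives the general bound.

In the four named languages a constraint has at most two variables. So at most $h=c_1kN$ relevant constraints involve an e-literal, for a constant $c_1\ge1$. For PCL this gives $\tau\le2^h$.

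For difference constraints, a class is determined by a sign vector with respect to at most $h$ hyperplanes in $\mathbb R^k$. The same holds for ECL after embedding its constants in $\mathbb Q$. The maximum number $f(h,k)$ of sign vectors satisfies $f(h,k)\le f(h-1,k)+2f(h-1,k-1)$, so

$$\tau\le\sum_{i=0}^k2^i\binom hi\le(2eh/k)^k=(2ec_1N)^k .$$

Enlarging the constant gives the stated bounds. □

### A.2 Proof of Theorem 4.2

Consider tests indexed by $[k]\times\Sigma$, for a finite set $\Sigma$. Let $T(v)$ be the set of indices of the tests true under $v$. Let $\mathcal A$ be the family of inclusion-minimal sets among the $T(v)$ with $v$ admissible.

Define a graph $W(v)$ whose terms are all IRIs. Its nodes are $s_1,\dots,s_N$, $r_1,\dots,r_k$, idle, ok, and end. Its predicates are $d_1,\dots,d_N$, $\rho_1,\dots,\rho_k$, the letters $c\in\Sigma$, and $\#$. Its triples are:

1. $(s_b,d_b,\mathrm{ok})$ and $(s_b,d_{b'},\mathrm{idle})$, for all $b,b'\in[N]$;
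2. loops at idle and at ok with every $\rho_i$ and every $c$, and loops at each $r_i$ with every $c$;
3. $(\mathrm{idle},\rho_i,r_i)$ for all $i$, and $(\mathrm{ok},\#,\mathrm{end})$;
4. $(r_i,c,\mathrm{ok})$ for all $(i,c)\in T(v)$.

**LEMMA A.1.** *If $\mathrm{Ans}(v)=W(v)$ for all admissible $v$, every full certain answer has at least $N^{|\mathcal A|}$ triples.*

PROOF. For $T\in\mathcal A$, form a word $w_T$ as follows. For $i=1,\dots,k$, write $\rho_i$ followed by all letters $c$ with $(i,c)\notin T$. End the word with $\#$.

In $W(v)$ there is always a path labelled $w_T$ from ok. A path labelled $w_T$ from idle must reach ok before reading $\#$. It can do so only by entering some $r_i$ on $\rho_i$, and leaving on a letter of the $i$-th segment whose test is true. Hence such a path exists if and only if $T(v)\not\subseteq T$.

For a function $f:\mathcal A\to[N]$, let $H_f$ be the following tree of blank nodes. It has a root $x_f$ and, for each $T\in\mathcal A$, a separate path from $x_f$ labelled $d_{f(T)}w_T$.

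For $T\in\mathcal A$, write $W_T$ for the graph $W(v)$ with $T(v)=T$. In $W_T$, the path for any $T'\ne T$ can start at any $s_b$ and pass through idle, because $T\not\subseteq T'$. The path for $T$ cannot pass through idle, so it can start at $s_{f(T)}$ and nowhere else. Therefore

$$H_f\to W_T,\quad\text{and every such map sends }x_f\text{ to }s_{f(T)}.\tag{1}$$

Every $W(v)$ contains some $W_T$, so $H_f$ is certain.

Let $K$ be a full certain answer. Choose maps $h_f:H_f\to K$ and $g_T:K\to W_T$. By (1),

$$g_T(h_f(x_f))=s_{f(T)}\qquad\text{for all }f\text{ and }T.$$

The term $h_f(x_f)$ thus determines $f$. These $N^{|\mathcal A|}$ terms are distinct, and each is the subject of a triple of $K$. □

It remains to produce $W(v)$ by a small program. Use one group for all the $d_b$, one for $\Sigma$, one for all the $\rho_i$, and a singleton group for each $d_b$, each $\rho_i$, and $\#$. Items 1–3 then take $O(N+k+|\Sigma|)$ records.

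For ECL, diPCL, and dePCL, use Example 3.2 with $m=N$ and $\Sigma=[N]$. One further group pairs the letter $j$ with the constant $c_j$. Item 4 takes at most two rules for each $i$. The minimal sets $T(v)$ are the sets $T(v_{\mathbf a})$, so $|\mathcal A|=N^k$.

For PCL, take $k$ e-literals and $\Sigma=[N]\times\{+,-\}$. The test $(i,(j,+))$ is $z_i\ \mathrm{DC}\ K_j$, and $(i,(j,-))$ is its negation. Two further groups, one for each sign, pair the letters with the triangles $K_j$. Item 4 takes a constant number of rules for each $i$. By Example 3.3 all $2^{kN}$ truth assignments occur. Each makes exactly $kN$ tests true, so $|\mathcal A|=2^{kN}$.

In every case the database is a Codd database of size $O(N)$, and Lemma A.1 applies. □

Corollary 4.3 follows by taking $k=N$ in the ECL construction. The argument for Lemma A.1 applies equally to a naive table $K$. By monotonicity, adding tuples to the input does not change the lower bounds of the possible answers.

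## B. PROOFS FOR SECTION 5

### B.1 Proof of Theorem 5.2(a)

Use the notation of Section A.1. A satisfiable Boolean combination of equality or difference constraints has a solution of polynomial bit length. We can therefore find $v_0$ and representatives of all similarity classes in exponential time. Their product $K^*$ can be built in doubly exponential time. If $k$ is bounded, there are polynomially many classes and exponential time suffices.

A graph $K$ is a full certain answer exactly when $K\to K^*$ and $K^*\to K$. Guessing both maps gives the bounds for $\mathrm{FULL}(q)$.

The bijections of Section A.1 fix every triple of $\mathrm{Ans}(v_0)$. Hence $\mathrm{Cert}(q,D)$ is the intersection of the representative answers, and the same bounds hold for $\mathrm{LOSSLESS}(q)$. □

### B.2 Proof of Theorem 5.2(b) and (c)

A *domino system* is a finite set of tiles with binary relations $R_1,R_2$. A *tiling* of $\mathbb Z_S^2$ with initial condition $t_0\dots t_{n-1}$ is a map $\lambda$ to tiles such that, for all $X,Y$ and $j<n$,

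$$(\lambda(X,Y),\lambda(X+1,Y))\in R_1,\qquad(\lambda(X,Y),\lambda(X,Y+1))\in R_2,\qquad\lambda(j,0)=t_j .$$

We use the following known facts [3, Theorem 6.1.2; 10]. For some fixed domino system, deciding whether a given initial condition of length $n$ admits a tiling is NEXPTIME-hard when $S=2^n$. For some fixed system it is N2EXPTIME-hard when $S=2^{2^n}$.

Take a $(k,m)$-selector with $m\ge2$, and put $S=2^{m^k}$. We use $(k,m)=(1,n)$ and $(k,m)=(n,2)$ for the two tiling problems. We construct a program of size polynomial in $n$ such that each of our two problems has a positive answer exactly when a tiling exists. Examples 3.2 and 3.3 then give (b) and (c).

**Comparing addresses.** Order the *addresses* $\mathbf a\in[m]^k$ lexicographically. An element of $\mathbb Z_S$ has one bit for each address, the least address being the least significant.

We use words over $\{<,=,>\}$ consisting of $k$ blocks of length $m$. Position $(i,c)$ is the $c$-th letter of block $i$. For an address $\mathbf e$, the word $w_{\mathbf e}$ has at position $(i,c)$ the outcome of comparing $c$ with $e_i$. The word $w_\infty$ consists entirely of $<$. Call these words *instructions*. They are recognized by a deterministic automaton with $O(km)$ states that keeps track of the position.

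The *sampler* is a nondeterministic automaton that runs this automaton and has the same acceptance condition. It also stores a count, initially $0$, and a verdict, initially $=$. At position $(i,c)$ it has two options.

- It may *skip* the letter if test $(i,c)$ is true.
- It may *sample* the letter if the count is $i-1$. The count then becomes $i$, and if the verdict is $=$, the letter replaces it.

Under $v_{\mathbf a}$, the sampler cannot skip any position $(i,a_i)$, and it can sample at most once per block. So it accepts each instruction by exactly one run, which samples exactly these positions. Its verdict on $w_{\mathbf e}$ is the outcome of comparing $\mathbf a$ with $\mathbf e$, where $\infty$ exceeds every address.

**The variable part of the answer.** We define a graph $W(v)$ all of whose nodes are blank. It has a node *in* and *main nodes* $(\ell,b_1,b_2)$, with a layer $0\le\ell<n$ and two bits. There are three moves.

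- Moves 1 and 2 are available in layer 0. They stay in layer 0 and act on $b_1$ and $b_2$ respectively.
- Move 0 is available in each layer $\ell\ge1$. It leads to layer $\ell-1$ and acts on $b_1$.

For every main node $\beta$ and every move $d$ available at $\beta$, include a private copy of the sampler. Its transitions permitted under $v$ are triples, with an IRI for each of the three letters. Add a triple labelled $\mathrm{go}_d$ from $\beta$ to the initial state.

From each accepting state, add a triple labelled *done* to the main node in the target layer obtained as follows. The bit acted on changes from 1 to 0 if the verdict is $<$. It changes from 0 to 1 if the verdict is $=$. It stays the same if the verdict is $>$. The other bit is unchanged. If the bit does not have the required old value, no triple is added.

Finally, add $(\mathit{in},\mathrm{start}_{t_j},(j,0,0))$ for every $j<n$.

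Let $P=\prod_{\mathbf a}W(v_{\mathbf a})$. A tuple of main nodes in a common layer $\ell$ encodes a *cell* $(\ell,X,Y)$ with $X,Y\in\mathbb Z_S$.

Consider a cell and a move $d$ available in its layer, and let $w$ be a word over the three letters. A path labelled $\mathrm{go}_d\,w\,\mathit{done}$ leaves the cell exactly when $w=w_{\mathbf e}$, where $\mathbf e$ is the least address at which the counter acted on has a 0, or $\infty$ if there is none. The path ends in the cell of the target layer in which that counter has increased by 1 modulo $S$. Call this cell the *$d$-successor*.

Let $P_0$ be the part of $P$ reachable by directed paths from $\langle\mathit{in},\dots,\mathit{in}\rangle$. Apart from this node and cells, $P_0$ contains only *inner* tuples of sampler states. Since the copies are private, an inner tuple determines one cell and one move $d$. It is reached from that cell by a path labelled $\mathrm{go}_d\,w$.

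**The fixed part of the answer.** Let $R_0$ be equality on tiles. The graph $B$ has blank nodes $\mathit{in}'$, $*$, $t$, and $(t,d)$, for all tiles $t$ and $d\in\{0,1,2\}$. It shares no node with $W(v)$. Its triples are:

- $(\mathit{in}',\mathrm{start}_t,t)$ and $(t,\mathrm{go}_d,(t,d))$;
- loops at $(t,d)$ with each of the three letters;
- $((t,d),\mathit{done},t')$ whenever $(t,t')\in R_d$;
- $(*,p,z)$ for every node $z$ of $B$ and every predicate $p$ above other than the $\mathrm{start}_t$.

The graph $B$ depends only on the domino system.

**LEMMA B.1.** *If $P_0\to B$, a tiling exists. If a tiling exists, then $P\to B$.*

PROOF. Let $h:P_0\to B$. The start triples force $h(j,0,0)=t_j$. If $h$ sends a cell to a tile $t$, it sends the $d$-successor to a tile $t'$ with $(t,t')\in R_d$. All cells of layer 0 are reachable from $(0,0,0)$, so $\lambda(X,Y)=h(0,X,Y)$ is a map to tiles respecting $R_1$ and $R_2$. Applying move 0 exactly $j$ times leads from $(j,0,0)$ to $(0,j,0)$ and preserves the tile. Hence $\lambda(j,0)=t_j$.

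Conversely, let $\lambda$ be a tiling. Send $\langle\mathit{in},\dots,\mathit{in}\rangle$ to $\mathit{in}'$. Send a cell $(\ell,X,Y)$ of $P_0$ to the tile $t=\lambda(X+\ell,Y)$, and its inner tuples in $P_0$ for move $d$ to $(t,d)$. Send every node outside $P_0$ to $*$.

Within $P_0$, the start, go, and letter triples are clearly preserved. A *done* triple completes a path from a cell to its $d$-successor. It is preserved because $\lambda$ is a tiling and move 0 leaves $X+\ell$ unchanged modulo $S$. A triple whose subject is outside $P_0$ has no start label, so it is preserved as well. □

**The reduction.** Using a separate group for each triple, we obtain a program of polynomial size with $\mathrm{Ans}(v)=W(v)\cup B$. Only the skip transitions depend on $v$. By Definition 3.1, every possible answer contains some $W(v_{\mathbf a})\cup B$. Therefore

$$K^*=\prod_{\mathbf a}\bigl(W(v_{\mathbf a})\cup B\bigr)$$

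is a full certain answer.

In a triple of $K^*$, the subject and the object have the same set of coordinates lying in $B$. The triples for which this set is empty form $P$. All others map to $B$ by projection to the first coordinate in the set. Hence $K^*\to B$ if and only if $P\to B$. Since $B$ is certain, Lemma B.1 shows that $B$ is a full certain answer exactly when a tiling exists. This proves hardness of $\mathrm{FULL}(q)$ with $K=B$.

For $\mathrm{LOSSLESS}(q)$, we have $\mathrm{Cert}(q,D)=B\cup U$, where $U=\bigcap_vW(v)$. If a tiling exists, then $K^*\to B\subseteq\mathrm{Cert}(q,D)$, so the intersection is full.

Conversely, suppose that $K^*\to B\cup U$. Since $P_0$ is connected, it maps into $B$ or into $U$. Every test is false under some admissible valuation, so $U$ has no skip transitions. A path through a sampler in $U$ therefore reads at most $k$ letters. But $P_0$ has a path reading $km>k$ consecutive letters. So $P_0\to B$, and a tiling exists by Lemma B.1. □

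### B.3 Proof of Corollary 5.3

Suppose that such an algorithm exists, and run it on the N2EXPTIME-hard instances above. On positive instances $s\le|B|$, which is a constant, so it halts within a fixed exponential time bound. Reject if it exceeds that bound. Otherwise guess a map from its output to $B$. Such a map exists exactly when $B$ is a full certain answer. This would give N2EXPTIME $\subseteq$ NEXPTIME, contradicting the nondeterministic time hierarchy theorem. □

## C. PROOFS FOR SECTION 6

### C.1 Proof of Theorem 6.2(a)

Call an e-literal of $D$ *forced* if $\phi$ entails that it equals some constant. Let $C_0$ consist of the constants of $D$ and $q$ and the values of the forced e-literals.

For a finite set $C'\supseteq C_0$, consider all equalities and all instances of the constraints of $q$ over $C'$ and the e-literals of $D$. These are finitely many $\Delta$-atoms. By convexity, some admissible valuation satisfies only those among them that $\phi$ entails. Call such a valuation *$C'$-generic*.

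Let $v$ be $C_0$-generic and let $v'$ be admissible. The map that fixes $C_0$ and sends $v(z)$ to $v'(z)$ is well defined. It sends $v(G)$ onto $v'(G)$ and preserves true filter constraints. Since $q$ uses only AND, UNION, and conjunctive filters, it sends $\mathrm{Ans}(v)$ into $\mathrm{Ans}(v')$.

Obtain $K$ from $\mathrm{Ans}(v)$ by replacing the values of unforced e-literals with fresh blank nodes, one for each value. These values lie outside $C_0$. Thus $K$ has polynomial size, and it is certain by the preceding paragraph.

Let $H$ be any certain graph. Choose $v'$ generic for $C_0$ together with the constants from $C$ in $H$. Applying the preceding argument in both directions shows that $\mathrm{Ans}(v')$ is $K$ with its fresh blank nodes replaced by distinct constants that do not occur in $H$. Since $H\to\mathrm{Ans}(v')$, we get $H\to K$. □

### C.2 Proof of Theorem 6.2(b)

Choose a satisfiable conjunction $\gamma$ that entails a disjunction $\alpha_1\vee\dots\vee\alpha_r$ of $\Delta$-atoms but none of its members. Make the disjunction minimal. Then $r\ge2$, and for each $j$ some solution of $\gamma$ satisfies $\alpha_j$ and no other disjunct.

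Take $n$ copies of $\gamma$ and of the atoms, on disjoint e-literals. Let $\phi$ be the conjunction of the copies of $\gamma$. Let test $(i,1)$ be the $i$-th copy of $\alpha_1$, and let test $(i,2)$ be the $i$-th copy of $\alpha_2\vee\dots\vee\alpha_r$. These tests form an $(n,2)$-selector.

To program them, let register $i$ hold the arguments of the $i$-th copies of all $r$ atoms, listed one atom after another. Let $\theta_j$ be the member of $\Delta$, or the equality, from which $\alpha_j$ was obtained, applied to the corresponding positions. The query of Section 3 is then a fixed $\Delta$-query, since equality filters can be written as shared variables. Programs equipped with $\phi$ are $\Gamma$-databases.

Apply the construction of Section A.2 with $N=k=n$ and $\Sigma=[2]$. It gives a database of size $O(n)$ with $|\mathcal A|=2^n$. By Lemma A.1, every full certain answer has at least $n^{2^n}\ge2^{2^n}$ triples. The reduction of Section B.2 needs only a programmable $(n,2)$-selector, so it gives N2EXPTIME-hardness of both problems. □
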